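# Compatibility under the RIP: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of a theorem of Miranda and Zaffalon: finitely many coherent sets of desirable gambles that are pairwise compatible, and whose sets of variables have the running intersection property, are the marginals of one coherent set. The possibility spaces are arbitrary. The proof is a minimal counterexample argument on a single inequality between gambles, and it uses only the definitions. We deduce from it the version for coherent lower previsions and the correctness of propagation in a join tree.

## 1 Introduction

The *marginal problem* asks whether several models, each describing some of the variables, come from one joint model. For this they must agree on the variables they share. Such agreement is also enough when the sets of variables have the *running intersection property* (RIP). This goes back to Vorob'ev [1] for finite probability distributions and to Beeri et al. [2] for database relations.

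Miranda and Zaffalon extended the result to coherent sets of desirable gambles on arbitrary spaces. Their theorem is stated without proof in [3, Proposition 1] and proved in [4]. Casanova, Kohlas and Zaffalon [5, Section 9] reconstructed the proof within the theory of information algebras. That route adjoins an inconsistent element to the coherent sets, introduces operations of combination and extraction, and verifies the axioms of an information algebra [5, Theorem 1]. The theorem then follows from the calculus of these operations. Our comparisons refer to this later route, as we have not examined the text of the proof in [4].

Here we argue with individual gambles. If the theorem fails, then some gamble that is locally not desirable dominates a sum of locally desirable ones. We show that the last set of variables involved in such an inequality can always be removed from it, which is absurd.

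The tool for the removal, a supremum or infimum over the variables that occur in only one term, is old. It is the elimination step of nonserial dynamic programming [6]. Grimm, Netzer and Schweighofer [7, Lemma 3] apply it along an RIP ordering to decompose positive polynomials, and in [5, Theorem 1] it is used to show that extractions commute. Craig interpolation plays a similar part in reasoning with partitioned logical theories [8].

The simplification comes from two choices. First, the gamble that is not desirable moves to earlier sets of variables just as the desirable ones do. This reaches all the marginals with no intermediate joint models, change of root or second pass. Second, zero is treated as one more gamble that is not desirable, so coherence of the joint needs no argument of its own.

Section 2 fixes the notation and Section 3 contains the proof. In Section 4 we derive the propagation results of [3], and Section 5 concludes.

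## 2 Preliminary concepts

### 2.1 Desirable gambles and lower previsions

Let $\mathcal X_1,\dots,\mathcal X_n$ be non-empty sets and let $\mathcal X^n$ be their product. We write $\mathcal L$ for the space of *gambles*, the bounded real functions on $\mathcal X^n$, and $\mathcal L^+$ for the non-zero gambles $f\ge0$. For $S\subseteq\{1,\dots,n\}$, the gambles that depend only on the variables in $S$ form a subspace $\mathcal K_S$. The set of non-empty finite linear combinations of elements of $\mathcal A$ with strictly positive coefficients is $\operatorname{posi}(\mathcal A)$.

A set $\mathcal D\subseteq\mathcal K_S$ is *coherent relative to* $\mathcal K_S$ when

- (D1) $\mathcal L^+\cap\mathcal K_S\subseteq\mathcal D$;
- (D2) $\operatorname{posi}(\mathcal D)=\mathcal D$;
- (D3) $0\notin\mathcal D$.

For $S=\{1,\dots,n\}$ we just say *coherent*. Writing $g=f+(g-f)$, we see that (D1) and (D2) imply monotonicity:

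- (M) if $f\in\mathcal D$, $g\in\mathcal K_S$ and $g\ge f$, then $g\in\mathcal D$.

A *coherent lower prevision* on $\mathcal K_S$ is a superadditive, positively homogeneous real functional $\underline P$ with $\underline P(f)\ge\inf f$. It satisfies $\underline P(f-\mu)=\underline P(f)-\mu$ for all real $\mu$. If $\mathcal D\subseteq\mathcal L$ is coherent, then

$$\underline P(f):=\sup\{\mu: f-\mu\in\mathcal D\}\tag{1}$$

is a coherent lower prevision on $\mathcal L$ [9]. These facts about lower previsions are needed only for Corollary 1.

### 2.2 Compatibility and RIP

Fix $S_1,\dots,S_r\subseteq\{1,\dots,n\}$ and put $\mathcal K_i:=\mathcal K_{S_i}$. Sets $\mathcal D_i\subseteq\mathcal K_i$ are *pairwise compatible* when

$$\mathcal D_i\cap\mathcal K_j=\mathcal D_j\cap\mathcal K_i\tag{2}$$

for all $i,j$. A set $\mathcal D\subseteq\mathcal L$ is *globally compatible* with them when $\mathcal D\cap\mathcal K_i=\mathcal D_i$ for all $i$. Our candidate is the *natural extension*

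$$\mathcal E:=\operatorname{posi}(\mathcal L^+\cup\mathcal D_1\cup\dots\cup\mathcal D_r).$$

It satisfies (D1) and (D2) by construction, so it is coherent exactly when $0\notin\mathcal E$. In that case $\mathcal D_1,\dots,\mathcal D_r$ are said to *avoid partial loss*.

The sets $S_1,\dots,S_r$ satisfy *RIP* when for each $m\ge2$ there is $p(m)<m$ with $S_m\cap\bigcup_{i<m}S_i\subseteq S_{p(m)}$. Equivalently,

$$T_m:=S_m\setminus S_{p(m)}\ \text{ is disjoint from } S_1,\dots,S_{m-1}.\tag{3}$$

## 3 Compatibility of desirability assessments

The following is [3, Proposition 1], with the joint model made explicit.

**Proposition 1.** *Let $S_1,\dots,S_r$ satisfy RIP, and let $\mathcal D_1,\dots,\mathcal D_r$ be pairwise compatible, with each $\mathcal D_i$ coherent relative to $\mathcal K_i$. Then $\mathcal E$ is coherent and $\mathcal E\cap\mathcal K_i=\mathcal D_i$ for every $i$.*

*Proof.* Clearly $\mathcal D_i\subseteq\mathcal E\cap\mathcal K_i$. Suppose that some $f_0\in\mathcal E\cap\mathcal K_{i_0}$ lies outside $\mathcal D_{i_0}$. Then $f_0\notin\mathcal L^+$ by (D1). Write $f_0$ as a positive combination, drop the terms taken from $\mathcal L^+$, and absorb the coefficients using (D2). This leaves an inequality

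$$f_0\ge f_1+\dots+f_s,\qquad s\ge1,\quad f_0\in\mathcal K_{i_0}\setminus\mathcal D_{i_0},\quad f_j\in\mathcal D_{i_j}\ \ (1\le j\le s).\tag{4}$$

Call $i_j$ the *label* of $f_j$, for $0\le j\le s$. Among all inequalities of the form (4), with any gambles and labels on either side, choose one whose largest label $m$ is least.

*We may assume that the label $m$ occurs only once.* If there are terms labelled $m$ on the right, replace them by their sum $u\in\mathcal D_m$. If moreover $i_0=m$, subtract $u$ from both sides. The form (4) is preserved: $f_0-u\notin\mathcal D_m$ by (D2), and some term remains on the right, since $f_0\ge u$ would contradict (M). Each side carries a label and $m$ occurs once, so $m\ge2$.

*We now remove that occurrence.* Let $f$ be the gamble labelled $m$. Keeping the other variables fixed, take

$$g:=\begin{cases}\text{the supremum of } f \text{ over the variables in } T_m, &\text{if } f \text{ is on the right},\\ \text{the infimum of } f \text{ over the variables in } T_m, &\text{if } f \text{ is on the left},\end{cases}$$

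with $g=f$ if $T_m=\emptyset$. By (3), no other gamble in the inequality depends on these variables, so the inequality still holds with $g$ in place of $f$. The function $g$ is bounded and depends only on $S_m\cap S_{p(m)}$, so $g\in\mathcal K_m\cap\mathcal K_{p(m)}$. By (M), on the right we have $g\in\mathcal D_m$ because $g\ge f$, and on the left we have $g\notin\mathcal D_m$ because $g\le f$. By (2), the same holds with $\mathcal D_{p(m)}$ in place of $\mathcal D_m$. Giving $g$ the label $p(m)$ thus produces an inequality (4) with all labels below $m$, a contradiction.

Hence $\mathcal E\cap\mathcal K_i=\mathcal D_i$ for every $i$. Since $0\in\mathcal K_1\setminus\mathcal D_1$, it follows that $0\notin\mathcal E$, so $\mathcal E$ is coherent. ∎

*Remark 1.* The proof of the equalities $\mathcal E\cap\mathcal K_i=\mathcal D_i$ did not use (D3), and it used (2) only for the pairs $(m,p(m))$. ♦

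The result for lower previsions [3, Corollary 1] follows by the usual passage to strictly desirable gambles.

**Corollary 1.** *Let $S_1,\dots,S_r$ satisfy RIP, and let $\underline P_i$ be a coherent lower prevision on $\mathcal K_i$ for each $i$. Some coherent lower prevision on $\mathcal L$ extends all of them if and only if $\underline P_i=\underline P_j$ on $\mathcal K_i\cap\mathcal K_j$ for all $i,j$.*

*Proof.* Necessity is clear. For sufficiency, put

$$\mathcal D_i:=\{f\in\mathcal K_i: f\in\mathcal L^+\text{ or }\underline P_i(f)>0\}.$$

The axioms for $\underline P_i$ make $\mathcal D_i$ coherent relative to $\mathcal K_i$, and agreement on the intersections gives (2). By Proposition 1, $\mathcal E$ is coherent, so it induces a coherent lower prevision $\underline P$ through (1). For $f\in\mathcal K_i$, we have $f-\mu\in\mathcal E$ if and only if $f-\mu\in\mathcal D_i$. This holds for $\mu<\underline P_i(f)$ and fails for $\mu>\underline P_i(f)$. Thus $\underline P(f)=\underline P_i(f)$. ∎

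## 4 Join trees and propagation

In [3, Section 4] the marginals of $\mathcal E$ are computed by two passes through a *join tree*. This is a tree with nodes $S_1,\dots,S_r$ in which a variable shared by two nodes belongs to every node on the path between them. We now check that the correctness of this procedure follows from Remark 1.

Choose any root and number the nodes in order of non-decreasing distance from it. Let $p(i)$ be the parent of $i$. The path from $i$ to any earlier node passes through $p(i)$, so RIP holds with this choice of $p$. The inward pass defines, for $i=r,\dots,1$,

$$\mathcal D'_i:=\operatorname{posi}\Big(\mathcal D_i\cup\bigcup_{l:\,p(l)=i}(\mathcal D'_l\cap\mathcal K_i)\Big).$$

The outward pass sets $\mathcal D''_1:=\mathcal D'_1$ and, for $i=2,\dots,r$,

$$\mathcal D''_i:=\operatorname{posi}\big(\mathcal D'_i\cup(\mathcal D''_{p(i)}\cap\mathcal K_i)\big).$$

Since $\mathcal K_i\cap\mathcal K_j=\mathcal K_{S_i\cap S_j}$, the intersections in these formulas are the restrictions to the shared variables. The next statement contains [3, Propositions 3 and 4]. It does not assume pairwise compatibility.

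**Proposition 2.** *Let $S_1,\dots,S_r$ form a join tree, numbered as above, and let each $\mathcal D_i$ be coherent relative to $\mathcal K_i$. Then $\mathcal D''_i=\mathcal E\cap\mathcal K_i$ for every $i$. In particular $\mathcal D'_1=\mathcal E\cap\mathcal K_1$, and $\mathcal D_1,\dots,\mathcal D_r$ avoid partial loss if and only if $\mathcal D'_1$ is coherent relative to $\mathcal K_1$.*

*Proof.* By construction, $\mathcal D_i\subseteq\mathcal D'_i\subseteq\mathcal D''_i\subseteq\mathcal E\cap\mathcal K_i$. The sets $\mathcal D''_i$ therefore satisfy (D1) and (D2), and their natural extension is again $\mathcal E$. By Remark 1, it suffices to show that

$$\mathcal D''_i\cap\mathcal K_p=\mathcal D''_p\cap\mathcal K_i\qquad\text{for } i\ge2,\ p=p(i).$$

The inclusion $\supseteq$ holds by the definition of $\mathcal D''_i$. Conversely, take $f\in\mathcal D''_i\cap\mathcal K_p$. By the same definition, either $f\in\mathcal D''_p$, or $f=a+b$ with $a\in\mathcal D'_i$ and $b\in\mathcal D''_p\cup\{0\}$. In the second case

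$$a=f-b\in\mathcal D'_i\cap\mathcal K_p\subseteq\mathcal D'_p\subseteq\mathcal D''_p,$$

so again $f\in\mathcal D''_p$. Finally, $\mathcal D'_1=\mathcal E\cap\mathcal K_1$ satisfies (D1) and (D2), and it contains $0$ exactly when $\mathcal E$ does. ∎

## 5 Conclusions

The compatibility theorem for sets of desirable gambles rests on two operations on an inequality: adding the gambles that carry the last label, and eliminating the variables that belong to that label alone. The first uses the additivity of desirability and the second its monotonicity. RIP and pairwise compatibility then hand the resulting gamble to an earlier model. No algebra of coherent sets has to be developed, and no restriction is placed on the possibility spaces. Since the exclusion of zero enters only at the end, the same argument also justifies join tree propagation, even when the local assessments conflict with each other.
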